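# Matching Bounds for Learning Juntas from Random Walks with Pointwise Losses and Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many steps of a random walk on $\{\pm1\}^d$ stochastic gradient descent (SGD) needs to learn a Boolean junta, when the loss is pointwise and the first layer is fully connected. For networks whose weight norms are at most polylogarithmic in $d$, the answer is $\widetilde\Theta(d^2)$. For the upper bound, square-loss SGD with batch size one learns every $k$-junta on a two-layer sinusoidal network. The exponent of $d$ does not depend on $k$, and the cube may be rotated in an unknown way. The proof rests on an expansion of the updates in which the bias caused by Markovian sampling turns out to be the signal. For the lower bound, we show that no pointwise loss or step-size rule can create a large first-layer entry in fewer than about $d^2$ steps. In this regime, the temporal-difference loss, known to reach $\widetilde O(d)$, therefore saves a factor $d$ and no more, up to logarithms.

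## 1 Introduction

A $k$-junta is a function on $\{\pm1\}^d$ that depends on at most $k$ coordinates. Juntas are a standard test of feature learning. With independent uniform examples, statistical query algorithms need resources of order $d^{\Omega(k)}$ to learn them (Kearns, 1998), and the known worst-case guarantees for SGD on standard networks scale in the same way. When the examples follow a random walk, a purpose-built algorithm can simply record which flips change the label. It is much less clear whether ordinary training can use this information.

Cornacchia, Mikulincer and Mossel (2026) recently showed that a two-layer network learns juntas from $\widetilde O(d)$ steps of the walk. Their method uses a *temporal-difference* (TD) loss, which compares consecutive examples. For *pointwise* losses, such as the square loss, they proved a lower bound for noisy SGD with large batches. That bound does not cover small batches. Indeed, in their experiments at $d=50$, square-loss SGD with batch size one learns a parity on a fully connected network, and can even outperform the TD loss. This leaves two questions. Can pointwise-loss SGD on a fully connected network avoid the $d^{\Omega(k)}$ cost? If so, can it match the TD loss?

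In this paper, we answer yes to the first question and, for networks with controlled norms, no to the second. Our contributions are as follows.

1. **A description of the dynamics.** Under square-loss SGD, the weight that a sinusoidal unit puts on coordinate $j$ follows a one-dimensional recursion driven by the influence of $j$ (Lemma 4.1). As a consequence, a single unit trained with constant hyperparameters learns any parity of degree $k\le d^{1/21}$ in polynomial time (Corollary 4.3).
2. **An upper bound.** Every Boolean $k$-junta is learned to error $\varepsilon$ from $d^2\,\mathrm{poly}(2^k,1/\varepsilon,\log d)$ steps (Theorem 5.1). The algorithm is rotation equivariant, so it does not need to know the coordinate axes.
3. **A matching lower bound.** While first-layer rows have norm at most $B$, no entry grows in magnitude by more than $\widetilde O(B\sqrt{T+d}/d)$ in $T$ steps (Theorem 5.3). This holds for every depth, activation and pointwise loss, and it needs no injected gradient noise.

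Section 2 reviews earlier work and Section 3 describes the setting. Section 4 studies one hidden unit, and Section 5 gives the two sample complexity bounds. All proofs are in the appendices.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_j$ for the standard basis vectors. The point $x^{\oplus j}$ is $x$ with coordinate $j$ flipped, and $x^{\oplus0}=x$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. A tilde also hides powers of $\log d$ and the dependence on $k$ and $\varepsilon$.

## 2 Related Work

**Juntas and SGD.** *(Independent data.)* Barak et al. (2022) and Abbe et al. (2023) analyze SGD on sparse targets, with exponents that depend on the Fourier structure. Barzilai and Shamir (2026) prove lower bounds for standard SGD on multi-index models. With batch size one, specially constructed networks can emulate general learning algorithms (Abbe and Sandon, 2020). Our network has a generic random initialization.

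*(Random walks.)* Bshouty et al. (2005) and Arpe and Mossel (2008) give combinatorial learners in this model. The closest work is that of Cornacchia et al. (2026).

| | Loss | Batch size | Result |
|---|---|---|---|
| Cornacchia et al. (2026) | TD | $\Omega(d)$, then 1 | $\widetilde O(d)$ steps suffice |
| Cornacchia et al. (2026) | pointwise, with gradient noise | $\gg d$ | cross-predictability barrier |
| Theorem 5.1 | square | 1 | $\widetilde O(d^2)$ steps suffice |
| Corollary 5.4 | any pointwise | any | $\widetilde\Omega(d^2)$ steps needed, for controlled norms |

*(Products of labels.)* Reusing an example makes the update nonlinear in its label (Dandi et al., 2024; Lee et al., 2024). Tsiolis et al. (2025) obtain this effect from different step sizes in the two layers. Our mechanism is related to theirs, but it multiplies the labels of two *different* neighboring inputs.

**Stochastic approximation with Markovian noise.** Correlation between the iterate and the next sample creates a bias (Huo et al., 2023), which is usually treated as an error. We compute it with two classical tools, the Poisson equation (Benveniste et al., 1990) and perturbed iterates (Kushner and Yin, 2003). Nagaraj et al. (2020) show that slow mixing slows down constant-step SGD for least squares. Our lower bound is in the same spirit, but it allows arbitrary adapted coefficients, and so applies to nonconvex networks.

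## 3 Background on SGD with Random-Walk Data

**Data.** Let $x_0$ be uniform on $\{\pm1\}^d$. Let $J_1,J_2,\dots$ be independent, with $\mathbb P(J_t=0)=1/2$ and $\mathbb P(J_t=j)=1/(2d)$ for $j\in[d]$. The learner observes $x_t=x_{t-1}^{\oplus J_t}$ and $y_t=f(x_t)$. For uniform $x$, the risk of a predictor $N$ and the influence of coordinate $j$ are
$$\mathcal R(N)=\mathbb E\,(f(x)-N(x))^2,\qquad I_j=\mathbb P\big(f(x)\ne f(x^{\oplus j})\big).$$
The relevant set is $S=\{j:I_j>0\}$.

**Network and algorithm.** With $\phi(z)=(\cos z,\sin z)$, we train
$$N(x)=b+\sum_{i=1}^M\big\langle a_i,\phi(\langle w_i,x\rangle)\big\rangle,\qquad w_i\in\mathbb R^d,\quad a_i\in\mathbb R^2,\quad b\in\mathbb R .$$
Let $r_t=y_t-N_{t-1}(x_t)$. A square-loss SGD step on a parameter block $p$, with step size $\eta_p$ and weight decay $\lambda_p$, is
$$p_t=(1-\lambda_p)\,p_{t-1}+\eta_p\,r_t\,\nabla_pN_{t-1}(x_t).$$
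Given $\tau,\theta\in(0,1]$, set
$$L=20\log d,\qquad \rho=1-\tau,\qquad \gamma=\theta^{20},\qquad \alpha=\theta^3/\sqrt d,\qquad \ell=\lceil d\log(2d)\rceil .$$

> **Algorithm 1: Square-loss SGD with batch size one**
>
> 1. Draw $w_i\sim\mathcal N(0,\theta^2\alpha^2\mathrm I)$ independently. Set $a_i=0$ and $b=0$.
> 2. **Phase 1.** For $T_1=\lceil Ld^2/(\gamma\tau^2)\rceil$ steps, update all blocks simultaneously, with
> $$(\eta_w,\lambda_w)=(\gamma Md,\,0),\qquad(\eta_a,\lambda_a)=(1/(Md^2),\,1),\qquad(\eta_b,\lambda_b)=(\rho,\,\tau).$$
> 3. Apply one weight-decay step $w_i\leftarrow w_i/2$, and freeze the $w_i$.
> 4. **Phase 2.** For $T_2=\lceil(M+1)\ell/\theta^2\rceil$ steps, update $(a,b)$ with step size $1/((M+1)\ell)$ and no decay.
> 5. **Return** the network with the average $(\bar a,\bar b)$ of the Phase 2 iterates.

Each example is used once. A weight decay that erases the previous value, here $\lambda_a=1$, also appears in the analyses of Barak et al. (2022) and Damian et al. (2022).

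**Assumptions.**

**A1.** *The function $f$ takes values in $\{\pm1\}$, and $|S|\le k$ for some $k\ge1$.*

**A2.** *Every $j\in S$ has $I_j\ge\tau$.*

**A3.** *We have $\theta\le c_0\tau/(kL)$, $M\le1/\theta$ and $d\ge\theta^{-20}$, where $c_0>0$ is a small absolute constant.*

A2 holds for every Boolean $k$-junta with $\tau=2^{1-k}$, and for every parity with $\tau=1$. We have not optimized the powers of $\theta$.

## 4 Dynamics of a Single Unit

Fix a unit, and write $w_t$ for its first-layer weights during Phase 1. Define
$$\sigma_t=y_ty_{t-1},\qquad D_t=\langle w_{t-1},x_t-x_{t-1}\rangle .$$
The output layer retains the previous example. Substituting it into the first-layer update gives the following recursion.

**Claim 1.** *Assume A1 and A3. Then $w_t=w_{t-1}+s_tx_t/d$, where $s_1=0$ and*
$$s_t=-\gamma\,r_tr_{t-1}\sin(D_t+s_{t-1})\qquad(t\ge2).\tag{1}$$
*Moreover $|r_t|\le3$, and for $t\ge3$,*
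$$r_tr_{t-1}=(\sigma_t-\rho)(1-\rho\sigma_{t-1})+O(d^{-2}).\tag{2}$$

We prove this claim in Appendix B. To see what it suggests, ignore $s_{t-1}$ and suppose that $\sigma_{t-1}=1$. A flip of coordinate $j$ then changes $w_j$ by $-(\gamma/d)\tau(\sigma_t-\rho)\sin(2w_j)$. At such a flip, $\sigma_t$ has mean $1-2I_j$.

The difficulty is that this signal arrives once in about $d$ steps, while every other flip also moves $w_j$. These other moves are correlated over the mixing time, and they feed back through $s_{t-1}$. The next lemma shows that their total effect is much smaller than the initialization.

**Lemma 4.1.** *Assume A1 and A3. With probability at least $1-\theta$, for every unit, every $j\in[d]$ and every $t\le T_1$,*
$$w_{t,j}=w_{0,j}+\frac{\gamma}{2d^2}\sum_{u=0}^{t-1}\kappa_{j,u}\sin(2w_{u,j})+E_{t,j},\tag{3}$$
*where $\kappa_{j,u}=\tau(2I_j-\tau)+O(\gamma)$ and $|E_{t,j}|\le\alpha\theta^3$. On the same event,*
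$$\|w_0\|_\infty\le\alpha,\qquad\max_{t\le T_1}\max_{j\notin S}|w_{t,j}|\le2\alpha,\qquad\Big|\sum_{j\notin S}w_{T_1,j}\,x_{T_1,j}\Big|\le\theta .$$

The drift changes sign at $I_j=\tau/2$. Thus the weight decay on the output bias sets an influence threshold, and the Fourier degree of $f$ plays no role. Solving (3) identifies the learned features.

**Theorem 4.2.** *Assume A1–A3. Define $w_i^\star$ by $w^\star_{i,j}=\frac\pi2\operatorname{sign}(w_{i,0,j})$ for $j\in S$ and $w^\star_{i,j}=0$ otherwise. With probability at least $1-2Mk\theta$, every unit satisfies $\|w_{i,0}\|_\infty\le\alpha$ and*
$$\|w_{i,T_1}-w_i^\star\|\le2\theta^3,\qquad|\langle w_{i,T_1}-w_i^\star,x_{T_1}\rangle|\le2\theta,\qquad\max_{t\le T_1}\|w_{i,t}\|\le3\sqrt k .$$

For parities, Phase 1 alone is enough.

**Corollary 4.3.** *Let $f$ be a parity of degree $k\ge1$, and let $\varepsilon\in(0,1)$. Set $M=1$, $\tau=1$ and $\theta=c\,\varepsilon/(k\log d)$ for a small absolute constant $c$. Assume $d\ge\theta^{-20}$. After $T_1\lesssim d^2\theta^{-22}$ steps, with probability at least $1-\varepsilon$, we have $\mathcal R(N_{T_1}/\eta_a)\le\varepsilon$. In particular, $\operatorname{sign}N_{T_1}$ has classification error at most $\varepsilon$.*

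These three results are proved in Appendix C.

## 5 Sample Complexity of Learning Juntas

**Upper bound.** Halving brings the relevant weights close to $\pm\pi/4$. At these frequencies, the units with distinct sign patterns form an orthonormal basis of the functions of $x_S$. Phase 2 is then a linear regression with a solution of norm one.

**Theorem 5.1.** *Assume A1, and let $\varepsilon\in(0,1)$. For a small absolute constant $c$, set*
$$\tau=2^{1-k},\qquad M=\lceil2^k(k+\log(4/\varepsilon))\rceil,\qquad\theta=\frac{c\,\varepsilon^2}{4^k\log d},$$
*and assume $d\ge\theta^{-20}$. Then Algorithm 1 uses $T_1+T_2\lesssim d^2\theta^{-22}$ examples. With probability at least $1-\varepsilon$, its output satisfies $\mathcal R(N)\le\varepsilon$ and $\sum_i\|\bar a_i\|\le1/\theta$, and all first-layer rows have norm at most $3\sqrt k$ throughout training.*

The proof is in Appendix D. The theorem allows $k$ to be a small multiple of $\log d$. There, the running time is polynomial, while the statistical query complexity is superpolynomial.

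**Remark 5.2.** Suppose the learner sees only $Qx_t$, for an unknown $Q\in\mathbb R^{d'\times d}$ with $Q^\top Q=\mathrm I$. The vectors $Q^\top w_i$ then have the same initial law and follow the same recursion as before. The risk bounds of Corollary 4.3 and Theorem 5.1 are therefore unchanged, whatever $d'$ is.

**Lower bound.** Let $(\mathcal F_t)$ be a filtration to which the walk is adapted, with $J_t$ independent of $\mathcal F_{t-1}$. We call a sequence $(w_t)$ *causal* if $w_0$ is $\mathcal F_0$-measurable and
$$w_t=\mu_tw_{t-1}+c_tx_t,\tag{4}$$
where $\mu_t\in[0,1]$ and $c_t\in\mathbb R$ are $\mathcal F_t$-measurable.

For any network of the form $g(Wx)$, the gradient of a pointwise loss with respect to a row of $W$ is a multiple of the input. Hence every row is causal under SGD, including with adaptive scalar step sizes, weight decay, or projection on a centered Euclidean ball. Mini-batches of consecutive examples are covered by listing the partial sums within a batch as iterates; the norm condition below then applies to these partial sums too. The TD loss is not of the form (4), since it multiplies $x_{t-1}$ by a coefficient that depends on $y_t$.

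The proof uses a test vector that is always orthogonal to the current update direction, yet moves very slowly. It is a rescaled Kaczmarz (1937) iteration.

**Claim 2.** *Let $d\ge2$ and $\Pi_t=\mathrm I-x_tx_t^\top/d$. Fix $j$, and set $\psi_0=\Pi_0e_j$ and $\psi_t=(1-2/d^2)^{-1}\Pi_t\psi_{t-1}$. Then $(\psi_t)$ is a martingale with $\psi_t\perp x_t$. For $1\le t\le d^2/4$,*
$$\|\psi_t-\psi_{t-1}\|\le16/\sqrt d,\qquad\mathbb E\big[\|\psi_t-\psi_{t-1}\|^2\mid\mathcal F_{t-1}\big]\le32/d^2 .$$

**Theorem 5.3.** *Consider $M$ causal rows. Let $B>0$, $1\le T\le d^2/4$, $\delta\in(0,1)$ and $L'=\log(4Md/\delta)$. With probability at least $1-\delta$, every row with $\max_{t\le T}\|w_t\|\le B$ satisfies, for all $j\in[d]$ and $t\le T$,*
$$|w_{t,j}|\le|w_{0,j}|+CB\Big(\frac{\sqrt{TL'}}{d}+\frac{L'}{\sqrt d}\Big),$$
*where $C$ is an absolute constant.*

**Corollary 5.4.** *On the event of Theorem 5.3, suppose that all rows have norm at most $B$ up to time $T$. Set*
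$$\omega=\max_{i,j}|w_{i,0,j}|+CB\big(\sqrt{TL'}/d+L'/\sqrt d\big).$$

*(a) If $N(x)=g(W_Tx)$ and $g$ is $G$-Lipschitz for $\|\cdot\|_\infty$, then $\sqrt{\mathcal R(N)}\ge\max_j\sqrt{I_j}-G\omega$.*

*(b) If $f$ is a parity of degree $k\ge1$, and $N(x)=b+\sum_ia_ig_i(\langle w_{i,T},x\rangle)$ with scalars $a_i$ and $\|g_i^{(k)}\|_\infty\le1$, then $\sqrt{\mathcal R(N)}\ge1-\|a\|_1\omega^k$.*

These results are proved in Appendix E. To compare them with the upper bound, take polynomial width, initial entries of size $\widetilde O(d^{-1/2})$, and polylogarithmic $B$ and $G$. By (a), reaching risk $2^{-k-1}$ on any nonconstant Boolean $k$-junta requires $\widetilde\Omega(d^2)$ steps. For fixed $k$ and $\varepsilon$, Algorithm 1 satisfies all these conditions. **The sample complexity of this class of methods is therefore $\widetilde\Theta(d^2)$.** Part (b) relaxes the condition on the output layer: for parities of degree $k\ge\log d$, the bound $\widetilde\Omega(d^2)$ persists with polynomially large output weights.

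Some condition on $B$ is necessary for general causal rules. Starting from zero, a row can add $x_{t-1}/2$ and then subtract $x_t/2$. If $J_t\neq0$, it ends at $\pm e_{J_t}$, after passing through norm $\sqrt d/2$.

## 6 Conclusion and Discussion

On a fully connected network, a pointwise loss suffices to turn the correlations of a random walk into features. With controlled norms, the cost is quadratic in the dimension for every fixed nonconstant Boolean junta. Changing the loss is thus unnecessary for avoiding $d^{\Omega(k)}$, but the TD loss gains a factor $d$ that no causal rule with controlled norms recovers.

Our upper bound uses sinusoidal units, noiseless Boolean labels and layer-dependent hyperparameters. It does not analyze the ReLU experiments of Cornacchia et al. (2026), and extending it to that setting is open. The lower bound covers ReLU networks of any depth. It does not cover replay or coordinate-wise methods such as Adam, whose updates are not of the form (4).

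## A Technical Results on the Random Walk

We use Bernstein's inequality for martingales in the following form.

**Lemma A.1** (Freedman, 1975; Pinelis, 1994). *Let $\xi_1,\dots,\xi_T$ be martingale differences in a Euclidean space. Suppose that $\|\xi_t\|\le K$ and $\sum_t\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le v$ almost surely. Then, for any $z>0$, with probability at least $1-2e^{-z}$,*
$$\max_{t\le T}\Big\|\sum_{u\le t}\xi_u\Big\|\le\sqrt{2vz}+Kz .$$

Let $P$ be the transition operator of the walk.

**Lemma A.2.** *(a) We have $Px_i=(1-1/d)x_i$, and $P(x_ix_j)=(1-2/d)x_ix_j$ for $i\ne j$.*

*(b) Let $g$ have mean zero and depend on $n$ coordinates. Then $\mathcal Ug=d^{-1}\sum_{t\ge0}P^tg$ depends only on these coordinates, $\|\mathcal Ug\|_\infty\le n\|g\|_\infty$, and $g=d(\mathcal Ug-P\mathcal Ug)$.*

*(c) For $g\ge0$, we have $P^\ell g\ge\frac12\mathbb Eg$ everywhere.*

*Proof.* Part (a) is a direct computation. Each step of the walk can be realized by choosing a uniform coordinate and resampling it. After $t$ steps, $n$ given coordinates have all been resampled, except with probability at most $n(1-1/d)^t$. When they have, they are uniform. This gives $|P^tg|\le n(1-1/d)^t\|g\|_\infty$ for $g$ as in (b), and (b) follows. Taking $n=d$ and $t=\ell$ gives (c). ∎

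## B Technical Lemmas

In Appendices B and C, we assume A1 and A3. The filtration $\mathcal F_t$ is generated by the initialization and $x_0,\dots,x_t$. Set $\eta=\gamma/d$ and $A=L/\tau^2$. The following consequences of A3 are used repeatedly:
$$\begin{gathered}\eta\le1/d\le\alpha\theta^7,\qquad\sqrt\eta=\alpha\theta^7,\qquad\alpha^2\le1/d\le\gamma,\\ \eta T_1\le2Ad,\qquad Ak^2L\le\theta^{-2},\qquad k\le\theta^{-1},\qquad T_1\le d^4 .\end{gathered}\tag{5}$$

### B.1 Proof of Claim 1

For each unit, let $z_t=\langle w_{t-1},x_t\rangle$. Since $\lambda_a=1$, its output weight is $a_t=\eta_ar_t\phi(z_t)$.

Let $n_t=N_{t-1}(x_t)-b_{t-1}$. Then $n_1=0$ and $|n_t|\le M\eta_a|r_{t-1}|=|r_{t-1}|/d^2$. The bias update is $b_t=\rho(b_{t-1}+r_t)=\rho(y_t-n_t)$. Hence $r_1=y_1$ and, for $t\ge2$,
$$r_t=y_t-\rho y_{t-1}+\rho n_{t-1}-n_t .$$
By induction, $|r_t|\le3$ and $r_t=y_t-\rho y_{t-1}+O(d^{-2})$. Since $y_{t-1}^2=1$, this gives (2).

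Next, $s_1=0$ because $a_0=0$. For $t\ge2$,
$$\nabla_wN_{t-1}(x_t)=\langle a_{t-1},\phi'(z_t)\rangle x_t=-\eta_ar_{t-1}\sin(z_t-z_{t-1})\,x_t .$$
Finally, $\eta_w\eta_a=\gamma/d$ and $z_t-z_{t-1}=D_t+\langle w_{t-1}-w_{t-2},x_{t-1}\rangle=D_t+s_{t-1}$. This gives (1). ∎

### B.2 Removing the feedback

By (1), each update triggers further updates, even if the walk stays still. We sum these in closed form. Let $\varphi(u)=-\gamma\tau^2\sin u$, and define
$$\Phi(u)=\sum_{n\ge0}\varphi^{\circ n}(u),\qquad\nu=\frac1{1+\gamma\tau^2}.$$
The function $\Phi$ is odd and satisfies $\Phi(u)=u+\Phi(\varphi(u))$. Its derivative is
$$\Phi'(u)=\sum_{n\ge0}(-\gamma\tau^2)^n\prod_{l<n}\cos\varphi^{\circ l}(u).$$
Since $|\varphi^{\circ l}(u)|\le|u|$, the product is within $nu^2/2$ of $1$. Thus $|\Phi'|\le2$ and $\Phi'(u)=\nu+O(\gamma u^2)$.

Now define
$$\begin{aligned}p_t&=\tau(1-\rho\sigma_t), & Z_t&=\Phi(-\gamma p_t\sin s_t),\\ \Lambda_t&=s_t+Z_t-Z_{t-1},\qquad & \zeta_t&=|s_t|+\mathbf 1\{\sigma_t=-1\}.\end{aligned}$$
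We have $0<p_t\le1$, with $p_t=\tau^2$ when $\sigma_t=1$. Also $|s_t|\le9\gamma$ and $|Z_t|\le2\gamma|s_t|$.

**Lemma B.1.** *Let $t\ge3$.*

*(a) If $J_t\notin S$, then*
$$\Lambda_t=-\gamma\nu p_{t-1}D_t+O\big(\gamma|D_t|(D_t^2+s_{t-1}^2)+\gamma d^{-2}\big).$$

*(b) If $J_t=i\in S$, then*
$$\Lambda_t=x_{t-1,i}\,\Gamma(\sigma_t,w_{t-1,i})+O(\gamma\zeta_{t-1}+\gamma d^{-2}).$$
*Here $\Gamma(\sigma,\cdot)$ is a deterministic $O(\gamma)$-Lipschitz function with $\Gamma(\sigma,v)=\gamma\big(\tau(\sigma-\rho)+O(\gamma)\big)\sin2v$.*

*Proof.* (a) Here $\sigma_t=1$, so $s_t+Z_t=s_t+\Phi(\varphi(s_t))=\Phi(s_t)$. By (1) and (2),
$$s_t=-\gamma p_{t-1}\sin(D_t+s_{t-1})+O(\gamma d^{-2}).$$
With $\Psi(u)=\Phi(-\gamma p_{t-1}\sin u)$, it follows that
$$\Lambda_t=\Psi(D_t+s_{t-1})-\Psi(s_{t-1})+O(\gamma d^{-2}).$$
The result follows from $\Psi'(u)=-\gamma\nu p_{t-1}+O(\gamma u^2)$.

(b) Let $\Xi_\sigma(u)=u+\Phi(-\gamma\tau(1-\rho\sigma)\sin u)$, so that $s_t+Z_t=\Xi_{\sigma_t}(s_t)$. This function is odd and $2$-Lipschitz, and $|\Xi_\sigma(u)-u|\le2\gamma|u|$. Since $D_t=-2w_{t-1,i}x_{t-1,i}$, equations (1) and (2) give
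$$s_t=x_{t-1,i}\,\gamma\tau(\sigma_t-\rho)\sin(2w_{t-1,i})+O(\gamma\zeta_{t-1}+\gamma d^{-2}).$$
Set $\Gamma(\sigma,v)=\Xi_\sigma(\gamma\tau(\sigma-\rho)\sin2v)$, and use $|Z_{t-1}|\le2\gamma\zeta_{t-1}$. ∎

### B.3 Bounds up to a stopping time

For the fixed unit, define $m_t=\sum_{j\notin S}w_{t,j}x_{t,j}$ and
$$t_*=\inf\Big\{t\ge2:\ \max_{j\notin S}|w_{t,j}|>2\alpha\ \text{ or }\ |m_t|>\theta\Big\},\qquad\bar t=\min(t_*,T_1).$$
Let $\mathcal E$ be the event that the following two properties hold.

- Up to time $T_1$, each coordinate is flipped at most $L$ times in any $d$ consecutive steps.
- Every unit has $\|w_0\|_\infty\le\alpha$ and $|\sum_{j\notin S}w_{0,j}x_{2,j}|\le\theta^3$.

A $\mathrm{Bin}(d,1/(2d))$ variable $X$ has $\mathbb Ee^X\le3$, so it exceeds $L$ with probability at most $3e^{-L}$. Each Gaussian condition fails with probability at most $2e^{-1/(2\theta^2)}\le2e^{-L}$.

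Below, we apply Lemma A.1 with $z=L$ to $O(M(T_1+d))$ martingales, each stopped at the time $\bar t$ of its unit. Since $e^{-L}=d^{-20}$, the event $\mathcal E$ and all these bounds hold together with probability at least $1-1/d\ge1-\theta$. We work on this event from now on.

**Lemma B.2.** *For any interval $\mathcal I\subseteq[2,\bar t]$ of at most $d$ times,*
$$\sum_{t\in\mathcal I}\zeta_t\lesssim\gamma\alpha d+kL,\qquad\sum_{t\in\mathcal I}s_t^2\lesssim\gamma^2kL .$$

*Proof.* For $t\le\bar t$ and $J_t\notin S$, we have $|D_t|\le4\alpha$. So (1) gives
$$|s_t|\le9\gamma\big(4\alpha+\mathbf 1\{J_t\in S\}+|s_{t-1}|\big).$$
Sum this inequality, or its square, over $\mathcal I$. Absorb the terms $s_{t-1}$ into the left side, bounding the first one by $9\gamma$. At most $kL$ times in $\mathcal I$ have $J_t\in S$, and $\sigma_t=-1$ only at such times. For the squares, use also $\alpha^2d\le1$. ∎

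**Lemma B.3.** *For $2\le t\le\bar t$, we have $|m_t|\lesssim\theta^2$.*

*Proof.* Let $q=1-|S|/d$ and $D'_t=D_t\mathbf 1\{J_t\notin S\}$. Then $m_t=m_{t-1}+D_t'+qs_t$. Hence $\hat m_t=m_t+qZ_t$ satisfies
$$\hat m_t-\hat m_{t-1}=D'_t+q\Lambda_t .$$
The variables $\xi_t=D'_t+m_{t-1}/d$ are martingale differences, bounded by $6\alpha$ for $3\le t\le\bar t$. Set $\chi=1-q\gamma\nu\tau^2\in[1/2,1]$. Lemma B.1 gives
$$\hat m_t=(1-\chi/d)\,\hat m_{t-1}+\chi\xi_t+R_t,$$
where
$$|R_t|\lesssim\gamma\big(\alpha^3+\alpha s_{t-1}^2+1/d+\mathbf 1\{\sigma_{t-1}=-1\}+\mathbf 1\{J_t\in S\}\big).$$
The term $\gamma/d$ includes the cost of replacing $m_{t-1}/d$ by $\hat m_{t-1}/d$.

We unroll this recursion. On any $d$ consecutive steps, the $|R_t|$ sum to $O(\gamma kL)$, so their geometrically weighted sum is also $O(\gamma kL)$. The squared weights sum to at most $2d$. For each fixed $t$, Lemma A.1 therefore bounds the weighted sum of the $\xi_u\mathbf 1\{u\le\bar t\}$ by $O(\alpha\sqrt{dL})$. Finally, $|\hat m_2|\le\theta^3+O(\gamma)$. Altogether, $|m_t|\lesssim\theta^3\sqrt L+\gamma kL\lesssim\theta^2$. ∎

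## C Proofs for a Single Unit: Lemma 4.1, Theorem 4.2 and Corollary 4.3

### C.1 Decomposition of the error

Fix $j\in[d]$, and set $\hat w_t=w_{t,j}+x_{t,j}Z_t/d$. By Claim 1, we have the exact identity
$$d(\hat w_t-\hat w_{t-1})=x_{t,j}\Lambda_t+(x_{t,j}-x_{t-1,j})Z_{t-1}.\tag{6}$$
Let $\sigma^i(x)=f(x)f(x^{\oplus i})$, and define
$$H(x,w)=x_j\sum_{i\notin S\cup\{j\}}w_ix_i,\qquad V(x,w)=\sum_{i\in S}(x^{\oplus i})_j\,x_i\,\Gamma(\sigma^i(x),w_i).$$
Write $H_t=H(x_t,w_t)$. For $2\le t<t_*$, we have $|H_t|\le\theta+2\alpha\le1$. One more step gives $|H_t|\le2$ for $2\le t\le\bar t$.

Let $3\le t\le\bar t$. We average (6) over $J_t$, using Lemma B.1:
$$\mathbb E[\hat w_t-\hat w_{t-1}\mid\mathcal F_{t-1}]=\frac{\eta\nu\tau^2}{d}\big(H_{t-1}-w_{t-1,j}\mathbf 1\{j\notin S\}\big)+\frac{V(x_{t-1},w_{t-1})}{2d^2}+R'_t,\tag{7}$$
where
$$|R'_t|\lesssim\eta\big(\alpha^3+\alpha s_{t-1}^2+d^{-2}+k\zeta_{t-1}/d\big).$$
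Here we replaced $p_{t-1}$ by $\tau^2$, at cost $O(\eta\zeta_{t-1}/d)$. The last term of (6) contributes the same order.

Let $\bar V(w)$ be the mean of $V(x,w)$ over uniform $x$, and let $\tilde V=V-\bar V$. Since $\sigma^i(x)$ does not depend on $x_i$, every term of $V$ with $i\ne j$ has mean zero. Since $\mathbb E\sigma^j=1-2I_j$, we get
$$\bar V(w)=\mathbf 1\{j\in S\}\,\gamma\big(\tau(2I_j-\tau)+O(\gamma)\big)\sin2w_j .$$
For $j\notin S$, we have $|w_{t-1,j}|\le2\alpha$ and $\alpha^2\le\gamma$, so
$$-2\nu\tau^2w_{t-1,j}=(-\tau^2+O(\gamma))\sin2w_{t-1,j}.$$
In both cases, these terms contribute $h\kappa'_{t-1}\sin(2w_{t-1,j})$ to (7), with $h=\gamma/(2d^2)$ and $\kappa'_{t-1}=\tau(2I_j-\tau)+O(\gamma)$.

Let $\xi'_t$ be the increment $\hat w_t-\hat w_{t-1}$ minus its conditional mean. With all sums over $3\le u\le t$,
$$\hat w_t-\hat w_2=h\sum_u\kappa'_{u-1}\sin(2w_{u-1,j})+\mathbf U_1+\mathbf U_2+\mathbf U_3+\mathbf U_4,\tag{8}$$
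where
$$\mathbf U_1=\sum_uR'_u,\quad\mathbf U_2=\sum_u\xi'_u,\quad\mathbf U_3=\frac{\eta\nu\tau^2}{d}\sum_uH_{u-1},\quad\mathbf U_4=\frac1{2d^2}\sum_u\tilde V(x_{u-1},w_{u-1}).$$

### C.2 Proof of Lemma 4.1

We bound the four terms uniformly over $t\le\bar t$, using (5).

**Bound on $\mathbf U_1$.** We apply Lemma B.2 on $O(T_1/d)$ intervals. Since $d\alpha^2=\theta^6$,
$$|\mathbf U_1|\lesssim\eta T_1\Big(\alpha^3+\frac{\alpha\gamma kL}{d}+\frac{k^2L}{d^2}\Big)\lesssim A\Big(\alpha\theta^6+\alpha\gamma kL+\frac{k^2L}{d}\Big)\lesssim\alpha\theta^4 .$$

**Bound on $\mathbf U_2$.** By (6) and Lemma B.1,
$$|\hat w_u-\hat w_{u-1}|\lesssim\eta\big(\alpha+\mathbf 1\{J_u\in S\cup\{j\}\}\big).$$
So $|\xi'_u|\lesssim\eta$, and its conditional variance is $O(\eta^2k/d)$. Lemma A.1 gives
$$|\mathbf U_2|\lesssim\sqrt{\eta AkL}+\eta L\lesssim\alpha\theta^4 .$$

**Bound on $\mathbf U_3$.** This term need not be small, but it is nearly proportional to the displacement of $w_j$. Let $n_j=d-|S\cup\{j\}|$. Since the update is parallel to $x_u$, we have exactly
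$$H_u=H(x_u,w_{u-1})+n_j(w_{u,j}-w_{u-1,j}).$$
By Lemma A.2(a), $\xi''_u=H(x_u,w_{u-1})-(1-2/d)H_{u-1}$ is a martingale difference. A flip of $j$ changes $H$ by at most $2$, and any other flip changes it by at most $4\alpha$. Hence $|\xi''_u|\lesssim1$, with conditional variance $O(1/d)$. Summing over $u$ gives
$$\frac2d\sum_uH_{u-1}=H_2-H_t+n_j(w_{t,j}-w_{2,j})+\sum_u\xi''_u .$$
Set $\chi_j=\eta\nu\tau^2n_j/2\in[0,\gamma/2]$. By Lemma A.1,
$$\big|\mathbf U_3-\chi_j(w_{t,j}-w_{2,j})\big|\lesssim\sqrt{\eta AL}+\eta L\lesssim\alpha\theta^4 .$$

**Bound on $\mathbf U_4$.** The function $\tilde V(\cdot,w)$ has mean zero and depends on at most $k+1$ coordinates. It is bounded by $O(\gamma k)$, and it is $O(\gamma k)$-Lipschitz in $w$ for $\|\cdot\|_\infty$. Let $Y(\cdot,w)=\mathcal U\tilde V(\cdot,w)$. By Lemma A.2(b) and linearity, $Y$ has the same two bounds with $O(\gamma k^2)$, and
$$\begin{aligned}2d\,\mathbf U_4={}&Y(x_2,w_2)-Y(x_t,w_t)+\sum_u\big[Y(x_u,w_u)-Y(x_u,w_{u-1})\big]\\&+\sum_u\big[Y(x_u,w_{u-1})-PY(x_{u-1},w_{u-1})\big].\end{aligned}$$
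The first sum is $O(\gamma k^2\sum_u|s_u|/d)$, which we bound with Lemma B.2. The second sum is a martingale with increments $O(\gamma k^2)$. Its conditional variances are $O(\gamma^2k^5/d)$, because only flips in $S\cup\{j\}$ change $Y$. Thus
$$|\mathbf U_4|\lesssim\eta k^2L+Ak^2\Big(\gamma\alpha+\frac{kL}d\Big)+k^{5/2}\sqrt{\eta AL}\lesssim\alpha\theta^4 .$$

**Final bound.** Insert these bounds in (8), and move $\chi_j(w_{t,j}-w_{2,j})$ to the left side. The differences $\hat w_t-w_{t,j}$ and $w_{2,j}-w_{0,j}$ are $O(\eta)$, as are the first two drift terms of (3). Dividing by $1-\chi_j$ changes each $\kappa'_u$ by $O(\gamma)$. This proves (3) for $t\le\bar t$, with $|E_{t,j}|\lesssim\alpha\theta^4$. For $c_0$ small, $|E_{t,j}|\le\bar e:=\alpha\theta^3$.

**Removing the stopping time.** We use an elementary fact. Suppose that
$$v'=v-h'\sin(2(v+E)),\qquad0\le h'\le\bar e,\quad|E|\le\bar e,\quad2\bar e\le R\le\tfrac12 .$$
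Then
$$|v|\le R\quad\Longrightarrow\quad|v'|\le R.\tag{9}$$
Indeed, if $|v|\le\bar e$, then $|v'|\le2\bar e$. Otherwise the sine has the sign of $v$, so $v$ moves toward zero by at most $\bar e$.

By (3), the sequence $v_t=w_{t,j}-E_{t,j}$ satisfies $v_0=w_{0,j}$ and
$$v_{t+1}=v_t+h\kappa_{j,t}\sin\big(2(v_t+E_{t,j})\big),\qquad h|\kappa_{j,t}|\le2h\le\bar e.\tag{10}$$
For $j\notin S$, we have $\kappa_{j,t}<0$. Applying (9) with $R=\alpha$ gives $|w_{t,j}|\le\alpha+\bar e<2\alpha$ for all $t\le\bar t$. Lemma B.3 gives $|m_{\bar t}|<\theta$. Neither stopping condition holds at $\bar t$, so $t_*>T_1$. ∎

### C.3 Proof of Theorem 4.2

Each initial entry has magnitude below $\alpha\theta^2$ with probability at most $\theta$. So, with probability at least $1-2Mk\theta$, Lemma 4.1 applies and $|w_{0,j}|\ge\alpha\theta^2\ge8\bar e$ for all units and all $j\in S$.

Fix $j\in S$. By the symmetry of (10), we may take $w_{0,j}>0$. By A2, $\kappa_{j,t}\ge\tau^2/2$. Let $g_t=\min(v_t,\pi/2-v_t)$. While $g_t\ge8\bar e$,
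$$\sin\big(2(v_t+E_{t,j})\big)\ge\frac4\pi(g_t-\bar e)\ge g_t,\qquad\text{so}\qquad v_{t+1}\ge v_t+\frac{h\tau^2}2g_t .$$
Thus $v_t$ grows geometrically until it reaches $\pi/4$. After that, $\pi/2-v_t$ shrinks geometrically. Each step has length at most $\bar e$, and $\bar e\ge1/d$. Hence $|v_t-\pi/2|\le8\bar e$ after at most
$$\frac{6\log d}{h\tau^2}+2\le T_1$$
steps. This bound persists, by (9) applied to $v_t-\pi/2$ with $R=8\bar e$.

Therefore $|w_{T_1,j}-\pi/2|\le9\bar e\le\alpha$, and $|w_{t,j}|\le2$ for all $t\le T_1$. Combining this with Lemma 4.1,
$$\|w_{T_1}-w^\star\|\le2\alpha\sqrt d=2\theta^3,\qquad|\langle w_{T_1}-w^\star,x_{T_1}\rangle|\le\theta+k\alpha\le2\theta,$$
and $\|w_t\|^2\le4k+4\alpha^2d\le9k$. ∎

### C.4 Proof of Corollary 4.3

For $c$ small, A1–A3 hold and $2k\theta\le\varepsilon$. Write $T=T_1$ and $\Delta=w_T-w^\star$. Since $\rho=0$, we have $b=0$ and $r_T=y_T+O(d^{-2})$. By Appendix B.1,
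$$N_T(x)/\eta_a=r_T\cos\big(\langle w_T,x-x_T\rangle+s_T\big).$$
Each $j\in S$ on which $x$ and $x_T$ differ contributes $\pm\pi$ to $\langle w^\star,x-x_T\rangle$. Hence
$$N_T(x)/\eta_a=(1+O(d^{-2}))\,f(x)\cos\big(\langle\Delta,x\rangle-\langle\Delta,x_T\rangle+s_T\big).$$
By Theorem 4.2, the argument of the cosine has second moment $O(\theta^2)$ over uniform $x$. Since $|1-\cos u|\le|u|$, the risk is $O(\theta^2)$, which is at most $\varepsilon$. Every sign error contributes at least $1$ to the squared error. ∎

## D Proof of the Upper Bound: Theorem 5.1

For $c$ small, A1–A3 hold, $2Mk\theta\le\varepsilon/4$, and $T_2\le T_1\lesssim d^2\theta^{-22}$. Every pattern $\beta\in\{\pm1\}^S$ is the initial sign pattern of some unit, except with probability $2^ke^{-M/2^k}\le\varepsilon/4$. We condition on $\mathcal F_{T_1}$, on this event and on that of Theorem 4.2, and restart time at zero.

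**Approximation.** Choose one unit for each $\beta$, and extend $\beta$ by zeros. After halving, the weights of this unit are $\frac\pi4\beta+\Delta_\beta$, with $\|\Delta_\beta\|\le\theta$ and $|\langle\Delta_\beta,x_0\rangle|\le\theta$.

The functions $\exp(\mathrm i\frac\pi4\langle\beta,x\rangle)$ are orthonormal, because
$$\prod_{j\in S}\cos\big(\tfrac\pi4(\beta_j-\beta'_j)\big)=\mathbf 1\{\beta=\beta'\}.$$
They therefore form a basis of the complex functions of $x_S$. The coefficients of $f$ in this basis have Euclidean norm one.

Write the network as $\langle\mathbf a,\boldsymbol\phi(x)\rangle$, where $\mathbf a=(a,b)\in\mathbb R^{2M+1}$ and $\|\boldsymbol\phi(x)\|^2=M+1$. Taking the real part of the expansion of $f$ gives a vector $\mathbf a^\star$ of norm one. By Cauchy–Schwarz, the error $\xi(x)=f(x)-\langle\mathbf a^\star,\boldsymbol\phi(x)\rangle$ satisfies
$$\xi(x)^2\le\sum_\beta\langle\Delta_\beta,x\rangle^2 .$$
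By Lemma A.2(a), $\mathbb E\langle\Delta_\beta,x_t\rangle^2$ is a convex combination of $\|\Delta_\beta\|^2$ and $\langle\Delta_\beta,x_0\rangle^2$. Hence $\mathbb E\,\xi(x_t)^2\le2^k\theta^2$ for all $t$.

**Training error.** We follow the potential argument of Cesa-Bianchi et al. (1996). Let $\eta_2=1/((M+1)\ell)$. For the analysis, continue Phase 2 for $\ell$ further steps. Since $\langle\mathbf a_{t-1}-\mathbf a^\star,\boldsymbol\phi(x_t)\rangle=\xi(x_t)-r_t$ and $\eta_2(M+1)\le1/2$,
$$\|\mathbf a_t-\mathbf a^\star\|^2\le\|\mathbf a_{t-1}-\mathbf a^\star\|^2+\eta_2\,\xi(x_t)^2-\frac{\eta_2}2r_t^2 .$$
Appendix B.1 gives $\|\mathbf a_0\|\le2$. Summing and taking expectations, with $\eta_2(T_2+\ell)\lesssim\theta^{-2}$ and $1/\eta_2\le\theta^2T_2$, we obtain
$$\sum_{t=1}^{T_2+\ell}\mathbb E\,r_t^2\lesssim2^k\theta^2T_2,\qquad\max_{t\le T_2}\mathbb E\|\mathbf a_t\|^2\lesssim2^k.\tag{11}$$

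**Risk.** As in Agarwal and Duchi (2013), we evaluate each iterate on a later example. Lemma A.2(c) gives
$$\mathcal R(\mathbf a_t)\le2\,\mathbb E\big[(y_{t+\ell}-\langle\mathbf a_t,\boldsymbol\phi(x_{t+\ell})\rangle)^2\mid\mathcal F_t\big].$$
Step $u$ changes any prediction by at most $|r_u|/\ell$. The square above is thus at most
$$2r_{t+\ell}^2+\frac2\ell\sum_{u=t+1}^{t+\ell-1}r_u^2 .$$
By convexity and (11), the averaged iterate satisfies
$$\mathbb E\,\mathcal R(\bar{\mathbf a})\le\frac8{T_2}\sum_{t=1}^{T_2+\ell}\mathbb E\,r_t^2\lesssim2^k\theta^2,\qquad\mathbb E\Big(\sum_i\|\bar a_i\|\Big)^2\lesssim M2^k .$$
For $c$ small, Markov's inequality shows that each of the events $\mathcal R(\bar{\mathbf a})>\varepsilon$ and $\sum_i\|\bar a_i\|>1/\theta$ has probability at most $\varepsilon/4$. The bound on the row norms is part of Theorem 4.2. ∎

## E Proofs of the Lower Bound: Claim 2, Theorem 5.3 and Corollary 5.4

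### E.1 Proof of Claim 2

Orthogonality holds by construction. Write $\psi=\psi_{t-1}$ and $\Delta=x_t-x_{t-1}$, and take expectations given $\mathcal F_{t-1}$. We have $\mathbb E\Delta=-x_{t-1}/d$ and $\mathbb E\Delta\Delta^\top=(2/d)\,\mathrm I$.

Since $\psi\perp x_{t-1}$, we can write $\Pi_t\psi=\psi-Y$ with
$$Y=\frac1d\langle\Delta,\psi\rangle(x_{t-1}+\Delta),\qquad\mathbb EY=\frac2{d^2}\psi .$$
Hence
$$\psi_t-\psi=-(1-2/d^2)^{-1}(Y-\mathbb EY),$$
which proves the martingale property.

For $t\le d^2/4$, Bernoulli's inequality gives $\|\psi\|\le(1-2/d^2)^{-t}\le2$. Since $\|Y\|=|\langle\Delta,\psi\rangle|/\sqrt d$, we get $\|Y\|\le4/\sqrt d$ and $\mathbb E\|Y\|^2=2\|\psi\|^2/d^2\le8/d^2$. Both bounds of the claim follow, as $1-2/d^2\ge1/2$. ∎

### E.2 Proof of Theorem 5.3

Set each row to zero from the first time its norm exceeds $B$. The modified rows are causal and bounded by $B$, and the rows in the statement are unchanged up to time $T$. We may therefore assume $\|w_t\|\le B$ at all times.

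Fix a row and a coordinate $j$, and let $X_t=\langle\psi_t,w_t\rangle$. Since $\psi_t\perp x_t$, the coefficient $c_t$ in (4) drops out:
$$X_t=\mu_t(X_{t-1}+\xi_t),\qquad\xi_t=\langle\psi_t-\psi_{t-1},w_{t-1}\rangle .$$
By Claim 2, $\xi_t$ is a martingale difference with $|\xi_t|\le16B/\sqrt d$ and conditional variance at most $32B^2/d^2$. Take
$$\lambda=\min\Big(\frac{\sqrt d}{16B},\ \frac dB\sqrt{\frac{L'}T}\Big).$$
We use $\cosh(\mu_tu)\le\cosh u$, and $e^u\le1+u+u^2$ for $|u|\le1$. They give
$$\mathbb E[\cosh(\lambda X_t)\mid\mathcal F_{t-1}]\le\cosh(\lambda X_{t-1})\exp(32\lambda^2B^2/d^2).$$
For $z\ge0$, we have $\cosh(\lambda(|X_0|+z))\ge\frac12e^{\lambda z}\cosh(\lambda X_0)$. The maximal inequality for nonnegative supermartingales then yields
$$\mathbb P\Big(\max_{t\le T}|X_t|\ge|X_0|+33L'/\lambda\Big)\le2e^{-L'}.$$
By Lemma A.1 and Claim 2, with probability at least $1-2e^{-L'}$,
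$$\max_{t\le T}\|\psi_t-\psi_0\|\lesssim\sqrt{TL'}/d+L'/\sqrt d .$$
Finally, $\|e_j-\psi_0\|=1/\sqrt d$, so that
$$|X_0|\le|w_{0,j}|+B/\sqrt d,\qquad|w_{t,j}|\le|X_t|+B\big(1/\sqrt d+\|\psi_t-\psi_0\|\big).$$
These inequalities give the stated bound. A union bound over rows and coordinates costs $4Md\,e^{-L'}=\delta$. ∎

### E.3 Proof of Corollary 5.4

All entries of $W_T$ have magnitude at most $\omega$. The operator $\partial_jF(x)=\frac12(F(x)-F(x^{\oplus j}))$ is an orthogonal projection in $L^2$ of the uniform measure.

(a) We have $\|\partial_jf\|_{L^2}=\sqrt{I_j}$ and $|\partial_jN|\le G\omega$. Therefore
$$\sqrt{\mathcal R(N)}\ge\|\partial_j(f-N)\|_{L^2}\ge\sqrt{I_j}-G\omega .$$

(b) Let $\partial_S=\prod_{j\in S}\partial_j$. This is also an orthogonal projection, and it fixes $f$. Applying the fundamental theorem of calculus $k$ times gives
$$|\partial_S\,g_i(\langle w,x\rangle)|\le\prod_{j\in S}|w_j| .$$
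Thus $|\mathbb E[fN]|=|\mathbb E[f\,\partial_SN]|\le\|a\|_1\omega^k$. By Cauchy–Schwarz,
$$\sqrt{\mathcal R(N)}\ge\mathbb E[f(f-N)]\ge1-\|a\|_1\omega^k .\qquad∎$$
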